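# Sharp power bounds for center-outward location tests at distributions on a ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-sample location tests based on center-outward signs and ranks are studied at the densities proportional to $(1-\|x-\theta\|^2)^a$ on a unit ball in $\mathbb R^d$, for fixed $d\ge2$ and $0\le a\le1$. For $a<1$, no such test detects shifts of smaller order than $n^{-(d+3)/(2d+2+4a)}$, although the data allow the faster rate $n^{-1/(1+a)}$. For $a=1$, the model is locally asymptotically normal, and every such test has efficiency at most $4/(d+3)$. The bounds cover the symmetrized procedure and the procedure with random signs, all test statistics, and all grids chosen independently of the data. Both bounds are attained by the symmetrized procedure on specially constructed grids that converge to the spherical uniform distribution. An example with flat boundary faces shows that the loss is tied to curvature.

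**Keywords:** center-outward ranks and signs, one-sample location test, non-regular model, detection rate, asymptotic efficiency

## 1 Introduction

Rank tests are attractive because their exact validity often costs nothing asymptotically. For univariate data, the theory extends to non-regular models, where the density has a jump or a steep edge and shifts smaller than $n^{-1/2}$ can be detected. See Ibragimov and Has'minskii (1981) for these models and Janssen and Mason (1990) for the corresponding rank tests.

For multivariate data, Chernozhukov et al. (2017) and Hallin et al. (2021) defined center-outward (c-o) ranks and signs by transporting the sample optimally to a grid. Efficiency results for these ranks were obtained by Hallin et al. (2023), Deb et al. (2021) and Hallin et al. (2026), and for the one-sample problem by Huang and Sen (2023). They concern regular models. The choice of the grid was studied by Hallin and Mordant (2021) as a finite-sample matter, and Ghosh et al. (2026) describe a loss of power in growing dimension.

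Hlubinka and Hudecová (2025) proposed two c-o procedures for testing a center of symmetry, one with random signs and one with a symmetrized sample. In their simulations, the power depends visibly on the grid. The clearest advantage over classical tests occurs at a "double exponential" distribution, whose density jumps at the boundary of its support. This raises the question of how much of the information at a boundary the two procedures can recover when the grid and the statistic are chosen freely.

We answer the question for the densities proportional to $(1-\|x\|^2)^a$ on the unit ball, in a fixed dimension $d\ge2$ and for grids independent of the data.

| Model | Best test of any kind | Best c-o test |
|---|---|---|
| $a=0$ (uniform) | rate $n^{-1}$ | rate $n^{-(d+3)/(2d+2)}$ |
| $0<a<1$ | rate $n^{-1/(1+a)}$ | rate $n^{-(d+3)/(2d+2+4a)}$ |
| $a=1$ (Epanechnikov) | efficiency $1$ | efficiency $4/(d+3)$ |

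The two columns agree if one puts $d=1$, and they differ for every $d\ge2$. In particular, c-o tests cannot be made efficient in every locally asymptotically normal location model, even when the density is known, spherical and log-concave. We know of no earlier bounds of this kind.

The reason is convexity. Given the points assigned to all other grid points, the point assigned to a specified grid point is distributed over a convex set. A convex set cannot follow a thin layer along a curved boundary. The ranks therefore resolve the boundary only down to the depth at which a cap has probability $1/n$. For $a=1$, the Fisher information is spread evenly over the logarithm of the depth. The data reach the depth $n^{-1/2}$, the ranks reach $n^{-2/(d+3)}$, and the ratio of the exponents is $4/(d+3)$.

Caps of probability $1/n$ are familiar from random polytopes (Bárány and Larman, 1988). Our rate for $a=0$ is also the rate for estimating the volume of a convex body, see Baldin and Reiß (2016).

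Section 2 describes the procedures and the model. Section 3 proves a finite-sample inequality for an arbitrary density and derives the two bounds (Propositions 5 and 6). Section 4 constructs grids that attain them (Propositions 8 and 9). It also shows that, at the double exponential distribution, a shift of the first coordinate can be detected at any rate slower than $1/n$.

## 2 Preliminaries

The dimension $d\ge2$ is fixed. Let $\mathbb B^d$ be the closed unit ball and $\mathcal S$ the unit sphere. Let $U_d$ be the law of a uniform direction multiplied by an independent radius uniform on $[0,1]$. Positive constants $c$ and $C$ depend only on $d$ and $a$, and may change from line to line.

Let $X_1,\dots,X_n$ be a random sample from a density on $\mathbb R^d$. In the *symmetrized procedure*, the grid $\mathcal G$ consists of $2n$ distinct points $\pm g_1,\dots,\pm g_n$. A permutation $\pi$ and signs $\varepsilon\in\{-1,1\}^n$ are chosen to maximize
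$$
\sum_{j=1}^n\varepsilon_j\,g_j^\top X_{\pi(j)}.\tag{1}
$$
The map $\pm X_{\pi(j)}\mapsto\pm\varepsilon_jg_j$ is the least squares assignment of the symmetrized sample $\{\pm X_i\}$ to the grid, that is, its empirical c-o distribution function. See Hlubinka and Hudecová (2025) and Huang and Sen (2023).

In the *procedure with random signs*, the grid consists of $n$ distinct points $g_1,\dots,g_n$. Independent fair signs $Y_i$ are drawn, $\varepsilon_j=Y_{\pi(j)}$, and (1) is maximized over $\pi$ only. In both procedures the maximizer is almost surely unique.

A *c-o test* is any test, possibly randomized, that depends on the data only through $(\varepsilon,\pi)$. The test and the grid may be designed with full knowledge of the alternative. Our bounds are uniform in the grid, so they cover random grids independent of the data by conditioning. A sequence of grids is *admissible* if the grids lie in $\mathbb B^d$ and their uniform distributions converge weakly to $U_d$. Admissibility is not needed in Section 3.

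Write the density of $X_1$ as $(1+w)q$, where $q$ is an even density, $w$ is odd and $|w|\le1$. Let $Q$ be the law with density $q$, and let $Z_j=\varepsilon_jX_{\pi(j)}$ be the point sent to $g_j$.

Denote by $\mathcal C_{\mathcal G}$ the set of $z\in(\mathbb R^d)^n$ for which $\sum g_j^\top z_j$ cannot be increased by permuting the $z_j$ and, in the symmetrized procedure, changing their signs. This is a closed convex cone. Put $\mathcal N_n=2^nn!$ for the symmetrized procedure and $\mathcal N_n=n!$ for the other one.

**Proposition 1.** *The permutation $\pi$ is uniform and independent of $(\varepsilon,Z)$. The vector $Z=(Z_1,\dots,Z_n)$ has density $\mathcal N_n\mathbb I_{\mathcal C_{\mathcal G}}(z)\prod_jq(z_j)$. Given $Z$, the signs $\varepsilon_j$ are independent with means $w(Z_j)$.*

*Proof.* Up to a null set, given values of $(\varepsilon,\pi)$ occur exactly when $(\varepsilon_jX_{\pi(j)})_j\in\mathcal C_{\mathcal G}$ and, for random signs, $Y_{\pi(j)}=\varepsilon_j$ for all $j$. Hence the joint density of $(\varepsilon,\pi,Z)$ is
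$$
\frac1{n!}\cdot\mathcal N_n\mathbb I_{\mathcal C_{\mathcal G}}(z)\prod_jq(z_j)\cdot\prod_j\frac{1+\varepsilon_jw(z_j)}2.\qquad\square
$$

For $w=0$ this is the known distribution-freeness under central symmetry. In general, $\pi$ can be averaged out of any c-o test. The density of $\varepsilon$ with respect to the uniform law on $\{-1,1\}^n$ is
$$
L_w(e)=\mathsf E\prod_j\bigl(1+e_jw(Z_j)\bigr)=\sum_{J\subset\{1,\dots,n\}}\Bigl(\mathsf E\prod_{j\in J}w(Z_j)\Bigr)\prod_{j\in J}e_j.\tag{2}
$$

In the location model, $P_\theta$ has density $f_\theta=f(\cdot-\theta)$ with $f$ even, and $H_0:\theta=0$ is tested. Then $q=(f_\theta+f_{-\theta})/2$ and $wq=(f_\theta-f_{-\theta})/2$. Our main example is
$$
f(x)=c_a(1-\|x\|^2)^a\,\mathbb I_{[\|x\|<1]},\qquad0\le a\le1.\tag{3}
$$
For this model put
$$
t_n=n^{-2/(d+1+2a)},\qquad
\delta_n=\begin{cases}n^{-(d+3)/(2d+2+4a)},&a<1,\\ \bigl(\tfrac{d+2}2\,n\log n\bigr)^{-1/2},&a=1.\end{cases}
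$$
Thus $nt_n^{a+(d+1)/2}=1$ and $\delta_n=o(t_n)$. For $a<1$ we also have
$$
n\delta_n^2t_n^{a-1}=1,\qquad\delta_n/t_n=t_n^{(d-1)/4}.\tag{4}
$$

## 3 Bounds for all grids

All statements of this section hold for both procedures.

### 3.1 A finite-sample inequality

Here the density $(1+w)q$ is arbitrary. The first proposition says that if no convex set concentrates on a region, then no prescribed set of grid points does either.

**Proposition 2.** *Let $v\ge0$ be measurable, and suppose that*
$$
\int_Kv\,dQ\le p\Bigl(Q(K)+\frac1n\Bigr)\quad\text{for every closed convex }K\subset\mathbb R^d.\tag{5}
$$
*Then $\mathsf E\prod_{j\in J}v(Z_j)\le(3p)^{|J|}$ for every grid and every $J\subset\{1,\dots,n\}$.*

*Proof.* We use induction on $|J|$, simultaneously for all sample sizes $m\le n$ and all grids. The case $J=\emptyset$ is trivial.

Fix $j\in J$. Let $\mathcal G'$ be the grid without $g_j$, or without $\pm g_j$ in the symmetrized procedure. For fixed $z_{-j}=(z_i)_{i\ne j}$, the section $\{z_j:z\in\mathcal C_{\mathcal G}\}$ is closed and convex. It is empty unless $z_{-j}\in\mathcal C_{\mathcal G'}$, because a restriction of an optimal assignment is optimal. By (5),
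$$
\int\mathbb I_{\mathcal C_{\mathcal G}}(z)v(z_j)\,Q(dz_j)\le p\int\mathbb I_{\mathcal C_{\mathcal G}}(z)\,Q(dz_j)+\frac pn\,\mathbb I_{\mathcal C_{\mathcal G'}}(z_{-j}).
$$
Multiply by $\mathcal N_m\prod_{i\in J\setminus\{j\}}v(z_i)$ and integrate over $z_{-j}$ with respect to $Q^{m-1}$. Since $\mathcal N_m/\mathcal N_{m-1}\le2n$, Proposition 1 gives
$$
\mathsf E_{\mathcal G}\prod_{i\in J}v(Z_i)\le p\,\mathsf E_{\mathcal G}\prod_{i\in J\setminus\{j\}}v(Z_i)+2p\,\mathsf E_{\mathcal G'}\prod_{i\in J\setminus\{j\}}v(Z_i).
$$
The induction hypothesis completes the proof. $\square$

Next we bound the effect of deleting such a region from the alternative. The proof uses the second moment method with an independent copy, as in Ingster and Suslina (2003). The norm $\|\cdot\|_2$ refers to the uniform law on $\{-1,1\}^n$.

**Proposition 3.** *Let $A=-A$ be a Borel set, and put $w_0=w\mathbb I_A$ and $v=|w|\mathbb I_{A^c}$. Suppose that $|w_0|\le p\le1$ and that $v$ satisfies (5). Define*
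$$
\sigma^2=n\int w_0^2\,dQ,\qquad\lambda=np\int v\,dQ.
$$
*Then, for every grid,*
$$
\|L_{w_0}\|_2^2\le e^{\sigma^2},\qquad\|L_w-L_{w_0}\|_2^2\le e^{\sigma^2}\bigl(e^{38\lambda}-1\bigr)^{1/2}.
$$

*Proof.* For any even function $F\ge0$,
$$
\mathsf E\prod_j\bigl(1+F(Z_j)\bigr)=\mathsf E\prod_i\bigl(1+F(X_i)\bigr)\le\exp\Bigl(n\int F\,dQ\Bigr).\tag{6}
$$
By (2), Parseval's identity and Jensen's inequality, $\|L_{w_0}\|_2^2\le\mathsf E\prod(1+w_0(Z_j)^2)\le e^{\sigma^2}$.

Put $M_J=\mathsf E\prod_{j\in J}|w(Z_j)|$ and $m_J=\mathsf E\prod_{j\in J}|w_0(Z_j)|$. The coefficients of $L_w$ and $L_{w_0}$ in (2) differ by at most $M_J-m_J$, and $(M_J-m_J)^2\le M_J^2-m_J^2$.

Let $Z'$ be an independent copy of $Z$. Write $u_j=|w_0(Z_j)|$ and $v_j=v(Z_j)$, with primes for the copy, and put $r_j=u_jv_j'+v_ju_j'+v_jv_j'$. Since $u_jv_j=u_j'v_j'=0$,
$$
1+|w(Z_j)w(Z_j')|=(1+u_ju_j')(1+r_j).
$$
Summing over $J$ and applying the Cauchy–Schwarz inequality, we get
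$$
\begin{aligned}
\|L_w-L_{w_0}\|_2^2&\le\mathsf E\Bigl[\prod_j(1+u_ju_j')\Bigl(\prod_j(1+r_j)-1\Bigr)\Bigr]\\
&\le\Bigl(\mathsf E\prod_j(1+u_ju_j')^2\Bigr)^{1/2}\Bigl(\mathsf E\prod_j(1+r_j)^2-1\Bigr)^{1/2}.
\end{aligned}
$$
The first factor is at most $e^{\sigma^2}$, by (6) and the inequality $(1+uu')^2\le(1+u^2)(1+u'^2)$.

For the second factor, note that $1+r_j\le(1+pv_j)(1+pv_j')(1+v_jv_j')$ and that $(1+x)^4\le1+15x$ on $[0,1]$. Another use of the Cauchy–Schwarz inequality gives
$$
\mathsf E\prod_j(1+r_j)^2\le\mathsf E\prod_j(1+15pv_j)\cdot\Bigl(\mathsf E\prod_j(1+15v_jv_j')\Bigr)^{1/2}.
$$
Expand the last product and apply Proposition 2 to $Z'$. This bounds its expectation by $\mathsf E\prod(1+45pv_j)$. By (6), the right-hand side is at most $e^{15\lambda}e^{45\lambda/2}\le e^{38\lambda}$. $\square$

### 3.2 Convex sets near the sphere

We now verify (5) in the model (3). Let $A_t=\{x:\|x\|\le1-t\}$.

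**Proposition 4.** *Let $\delta=\|\theta\|\le t/2$ and $0<t\le1/4$. Then*
$$
|w(x)|\le\frac{3\delta}{1-\|x\|}\quad\text{on }A_t,\qquad\int_{A_t^c}|w|\,dQ\le C\delta t^a,\tag{7}
$$
*and every closed convex set $K$ satisfies*
$$
\int_{K\setminus A_t}|w|\,dQ\le C\,\frac\delta t\,\bigl(Q(K)+t^{a+(d+1)/2}\bigr).\tag{8}
$$

*Proof.* On $A_t$ we have $w=\tanh(a\operatorname{artanh}y)$, where $y=2\theta^\top x/(1-\|x\|^2-\delta^2)$. Hence $|w|\le|y|\le3\delta/(1-\|x\|)$.

Since $Q$ is carried by $(1+t)\mathbb B^d$, we may assume that $K$ lies in this ball. Let $V$ be its volume. We first show that
$$
\operatorname{area}(K\cap r\mathcal S)\le C\,V^{(d-1)/(d+1)},\qquad\tfrac12\le r\le2.\tag{9}
$$
This is a form of the affine isoperimetric inequality, and we recall its standard derivation. By scaling it suffices to take $r=1$. Let $K_1=K\cap\mathbb B^d$ and $E=K\cap\mathcal S$. If $K_1$ has empty interior, then $E$ lies in a hyperplane and has area zero.

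Otherwise let $z$ be the centroid of $K_1$, and let $K_1^*$ be the polar body of $K_1-z$. The Blaschke–Santaló inequality states that $\operatorname{vol}K_1\cdot\operatorname{vol}K_1^*\le(\operatorname{vol}\mathbb B^d)^2$, see Schneider (2014, Section 10.5). At $x\in E$, the support function of $K_1-z$ equals $H(x)=1-z^\top x$. The cone with apex $z$ over $E$ lies in $K_1$, so $\int_EH\le d\operatorname{vol}K_1$. Polar coordinates give $\int_EH^{-d}\le d\operatorname{vol}K_1^*$. Now (9) follows from Hölder's inequality,
$$
\operatorname{area}E\le\Bigl(\int_EH\Bigr)^{d/(d+1)}\Bigl(\int_EH^{-d}\Bigr)^{1/(d+1)}.
$$

Write $f(x)=\rho(\|x\|)$, where $\rho$ is nonincreasing. At radius $r\ge1-t$ we have $2|w|q\le\rho(r-\delta)-\rho(r+\delta)$, and
$$
\int_{1-t}^\infty\bigl(\rho(r-\delta)-\rho(r+\delta)\bigr)dr\le2\delta\rho(1-t-\delta)\le C\delta t^a.
$$
Together with (9), this yields
$$
\int_{K\setminus A_t}|w|\,dQ\le C\delta t^aV^{(d-1)/(d+1)}.\tag{10}
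$$
The choice $K=(1+t)\mathbb B^d$ completes (7).

Let $C_0$ be a large constant. If $V\le C_0t^{(d+1)/2}$, then (10) gives (8) directly. Otherwise $V^{(d-1)/(d+1)}\le C_0^{-2/(d+1)}V/t$. Integrating (9) over $1-t\le r\le1+t$ then shows that $K\setminus A_t$ has volume at most $V/2$, provided $C_0$ is large enough. Since $q\ge ct^a$ on $A_t$, we get $Q(K)\ge ct^aV$. The right-hand side of (10) is therefore at most $C(\delta/t)Q(K)$. $\square$

Consequently, for $\delta=O(\delta_n)$ and large $n$, Proposition 3 applies with
$$
A=A_{t_n},\qquad p=C\delta/t_n,\qquad\lambda\le Cn\delta^2t_n^{a-1}.\tag{11}
$$

### 3.3 Detection rate

**Proposition 5.** *Consider the model (3) with $0\le a<1$. For all sufficiently large $n$, every c-o test $\phi$ on every grid satisfies*
$$
|\mathsf E_\theta\phi-\mathsf E_0\phi|\le C\bigl(\|\theta\|/\delta_n\bigr)^{1/2}\qquad\text{for }\|\theta\|\le\delta_n.
$$
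*In particular, no c-o test detects shifts of order $o\bigl(n^{-(d+3)/(2d+2+4a)}\bigr)$.*

*Proof.* Put $x=\delta/\delta_n\le1$. By (4) and (11), $\lambda\le Cx^2$. By (4) and (7),
$$
\sigma^2\le Cn\delta^2\int_{t_n}^1s^{a-2}\,ds\le Cx^2.
$$
Since $L_{w_0}$ has mean one, Proposition 3 gives
$$
\|L_w-1\|_2\le(e^{\sigma^2}-1)^{1/2}+e^{\sigma^2/2}(e^{38\lambda}-1)^{1/4}\le Cx^{1/2}.
$$
The left-hand side bounds $|\mathsf E_\theta\phi-\mathsf E_0\phi|$. $\square$

**Remark 1.** An observation from $P_\theta$ leaves $\mathbb B^d$ with probability of order $\delta^{1+a}$. The squared Hellinger distance between $P_\theta$ and $P_0$ is at most $C\delta^{1+a}+C\delta^2\int_\delta^1s^{a-2}ds$, which has the same order. The unrestricted detection rate is therefore $n^{-1/(1+a)}$.

Distribution-freeness alone does not exclude this rate. Consider the test that rejects when the $m$ observations of largest norm all have a positive first coordinate. Its size is $2^{-m}$ under every centrally symmetric density. Under $\theta=(\delta,0,\dots,0)^\top$, every observation outside $\mathbb B^d$ has a positive first coordinate. Hence the power tends to one when $n\delta^{1+a}\to\infty$.

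### 3.4 Asymptotic efficiency

For $a=1$ the Fisher information diverges logarithmically. This produces the normalization $\sqrt{n\log n}$, known in the univariate case from Woodroofe (1972). Put
$$
\mathcal E_d=\frac4{d+3}.
$$

**Proposition 6.** *Consider the model (3) with $a=1$ and $\theta=\delta_nh$, $h\in\mathbb R^d$.*

*(i) The model is locally asymptotically normal, with limit experiment $\mathsf N_d(h,I_d)$.*

*(ii) Suppose that the powers of a sequence of c-o tests, on arbitrary grids, converge for every $h$. Then the limit is the power function of a test based on one observation from $\mathsf N_d(\sqrt{\mathcal E_d}\,h,I_d)$.*

*(iii) Every sequence of c-o tests $\phi_n$ of level $\alpha$ satisfies*
$$
\limsup_{n\to\infty}\mathsf E_{\delta_nh}\phi_n\le\Phi\bigl(\sqrt{\mathcal E_d}\,\|h\|-\Phi^{-1}(1-\alpha)\bigr),
$$
*where $\Phi$ is the standard normal distribution function.*

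*Proof.* Let $\ell(x)=2x/(1-\|x\|^2)$ and $\ell_t=\ell\,\mathbb I_{A_t}$. Since $c_1=(d+2)/(2\operatorname{vol}\mathbb B^d)$,
$$
\int\ell_t\ell_t^\top dP_0=2(d+2)\int_0^{1-t}\frac{r^{d+1}}{1-r^2}\,dr\;I_d=(d+2)\bigl(\log(1/t)+O(1)\bigr)I_d.
$$
For $t\in\{n^{-1/2},t_n\}$, the function $\delta_n\ell_t$ is odd and tends to zero uniformly. For large $n$ we can therefore define a law $\widetilde P_{h,t}$ with density
$$
(1+\theta^\top\ell_t)f=f+2c_1\theta^\top x\,\mathbb I_{A_t}.
$$
By Taylor's formula and the Lindeberg theorem, the family $\widetilde P^{\,n}_{h,t}$ is locally asymptotically normal with central sequence
$$
\Delta_n(t)=\delta_n\sum_{i=1}^n\ell_t(X_i).
$$
Its information matrix is $I_d$ for $t=n^{-1/2}$ and $\mathcal E_dI_d$ for $t=t_n$.

On $A_t$ we have $f_\theta=f+2c_1\theta^\top x-c_1\delta^2$. Also $\int_{A_t^c}|f_\theta-f|\le C\delta t$. For $t=n^{-1/2}$, the total variation distance between $P_\theta^n$ and $\widetilde P^{\,n}_{h,t}$ is thus $O(n\delta^2+n\delta t)=o(1)$. This proves (i).

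Now use (11). Here $\lambda=O(1/\log n)$, and $\sigma^2=O(1)$ by (7). By Proposition 3, the power of a c-o test changes by $o(1)$ when the density $f_\theta$ is replaced by
$$
(1+w_0)q=q+2c_1\theta^\top x\,\mathbb I_{A_{t_n}}.
$$
This holds uniformly over tests and grids.

The difference $q-f$ equals $-c_1\delta^2$ on $A_\delta$, is $O(\delta)$ on the shell $|\|x\|-1|\le\delta$, and vanishes elsewhere. Hence $\int|q-f|=O(\delta^2)=o(1/n)$. The power at $P_\theta^n$ therefore equals the power at $\widetilde P^{\,n}_{h,t_n}$ up to $o(1)$.

The latter experiments converge to $\mathsf N_d(\sqrt{\mathcal E_d}\,h,I_d)$. A pointwise limit of power functions is a power function in a dominated limit experiment (van der Vaart, 1998, Theorem 15.1), which gives (ii). The Neyman–Pearson lemma for $P_0^n$ against $\widetilde P^{\,n}_{h,t_n}$ gives (iii). $\square$

Thus a c-o test needs asymptotically at least $(d+3)/4$ times as many observations as the most powerful test to reach the same power.

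**Remark 2.** Multiplying the data by a nonsingular matrix has the same effect on (1) as multiplying the grid by its transpose. Hence Propositions 5 and 6 hold for the elliptical versions of (3), with $\theta$ expressed in standardized coordinates.

Their asymptotic conclusions also survive a change of $f$ by $o(1/n)$ in $L_1$. By convolution with a sufficiently narrow normal density, they hold along sequences of smooth, positive, log-concave densities with finite Fisher information. The efficiency of c-o tests in regular models therefore cannot be uniform over such densities.

## 4 Grids attaining the bounds

In this section only the symmetrized procedure is used. The grids consist of tight clusters. The positions of the clusters ensure admissibility, and the arrangement inside each cluster selects points near the boundary.

### 4.1 Construction of the grids

Let $P_0$ have an even density, a finite mean and a connected support. A *pattern* is a family of affine functions
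$$
l_k(x)=\beta_k^\top x-b_k,\qquad k=\pm1,\dots,\pm N,
$$
with the following properties. The slopes are distinct and lie in the open unit ball, $l_{-k}(x)=l_k(-x)$, and every weight $\nu_k=P_0(l_k=\max_{k'}l_{k'})$ is positive.

Any symmetric choice of such slopes and of positive weights summing to one is realized by a pattern, cf. Aurenhammer et al. (1998). Indeed, the convex function $b\mapsto\int\max_kl_k\,dP_0+\sum\nu_kb_k$ is unchanged by adding a constant to $b$, and tends to infinity with $\max b_k-\min b_k$. It has a symmetric minimizer, at which the first-order conditions give the prescribed weights. In particular, the law with masses $\nu_k$ at $\beta_k$ can be made arbitrarily close to $U_d$.

Choose integers $n_k=n_{-k}$ with sum $2n$ and $|n_k-2n\nu_k|\le1$. A *refinement* is specified by lists $H_k$ of $n_k$ vectors, with $H_{-k}=-H_k$. Its $k$th *class* consists of the points $\beta_k+\eta y$, $y\in H_k$, where $\eta>0$ is so small that all $\eta\|y\|\le1/n$. The points of the classes $k>0$ are numbered $g_1,\dots,g_n$. Under any maximizer of (1), the data points sent to class $k$ are assigned optimally to $H_k$, because $\beta_k$ does not affect comparisons within the class.

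The lists may have repeated entries. We make the grid points distinct by a symmetric perturbation. For fixed data, a sufficiently small perturbation produces a maximizer of (1) that is also a maximizer for the unperturbed grid. By Dini's theorem, its size can be fixed so that this happens with probability at least $1-1/n$ for all $\|\theta\|\le1$. We make this perturbation without further mention.

**Proposition 7.** *Fix a pattern and $\kappa>0$. With probability tending to one, uniformly in $\|\theta\|\le n^{-1/2}$, the following holds for every refinement and every maximizer of (1). Each point $x$ of the symmetrized sample that is sent to class $k$ satisfies $l_k(x)\ge\max_{k'}l_{k'}(x)-\kappa$.*

*Proof.* Put $\zeta=\kappa/(4N)$. Since the mean is finite, we may assume that $2\|X_i\|/n<\zeta$ for all $i$.

Duality for the assignment problem with gains $|g_j^\top X_i|$ provides numbers $\psi_g=\psi_{-g}$ such that each point $x$ is sent to a maximizer of $g^\top x-\psi_g$. Let $b_k+D_k$ be the minimum of $\psi_g$ over class $k$. If $x$ is sent to class $k$, then
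$$
l_k(x)-D_k\ge l_{k'}(x)-D_{k'}-\zeta\qquad\text{for all }k'.\tag{12}
$$
Suppose that the ordered values $D_k$ have a gap larger than $2\zeta$. Let $S$ be the set of classes below the gap, and put $R_S=\max_{k\in S}l_k-\max_{k\notin S}l_k$. By (12), all points with $R_S>-\zeta$ are sent to classes in $S$.

The continuous function $R_S$ takes both signs on the connected support of $P_0$. Hence $P_0(-\zeta<R_S<0)>0$, and so $P_0(R_S>-\zeta)>\sum_{k\in S}\nu_k$. Since $Q\to P_0$ in total variation, Chebyshev's inequality shows that more than $\sum_{k\in S}n_k$ points satisfy $R_S>-\zeta$, with probability tending to one. This holds simultaneously for the finitely many nonempty proper subsets $S$, and it excludes the gap.

Thus $\max D_k-\min D_k\le(4N-2)\zeta$, and (12) gives the claim. $\square$

In the model (3), define
$$
\Omega_k=\{u\in\mathcal S:\ l_k(u)\ge l_{k'}(u)+3\kappa\text{ for all }k'\ne k\}.
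$$
Within distance $\kappa$ of $\Omega_k$, the function $l_k$ exceeds all the others by more than $\kappa$. In particular, these neighborhoods are disjoint. As $\kappa\to0$, the sets $\Omega_k$ exhaust the sphere up to a null set.

Let the pattern and $\kappa=\kappa_n$ change with $n$ sufficiently slowly. A diagonal argument then gives the following properties, whatever refinements are chosen.

- **(G1)** The grids are admissible and $\kappa_n\to0$. For large $n$, $\kappa_n\ge1/\log n$ and all $n_k\ge n/\log n$.
- **(G2)** The area of $\mathcal S\setminus\bigcup_k\Omega_k$ tends to zero.
- **(G3)** With probability tending to one, uniformly in $\|\theta\|\le n^{-1/2}$, all points of the symmetrized sample within distance $\kappa_n$ of $\Omega_k$ are sent to class $k$, for every $k$.

### 4.2 Test with the optimal rate

Let $a<1$ and $t=t_n$. Take a maximal set $u_1,\dots,u_M$ in $\bigcup_{k>0}\Omega_k$ with mutual distances at least $6\sqrt t$. By (G2), $M$ is of exact order $t^{-(d-1)/2}=nt^{1+a}$. For the same reason, for each unit vector $s$, at least $cM$ indices satisfy $|s^\top u_j|\ge1/2$.

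For $k>0$, let $H_k$ consist of the vectors $u_j\in\Omega_k$, completed by zeros. Number the grid so that $g_j$ corresponds to $u_j$ for $j\le M$, and put
$$
T_n=M^{-1/2}\sum_{j\le M}\varepsilon_ju_j.
$$

**Proposition 8.** *Consider the model (3) with $0\le a<1$. The test that rejects when $\|T_n\|^2\ge1/\alpha$ has level $\alpha$ under every centrally symmetric density. There is $c>0$ such that, whenever $c\|h\|>\alpha^{-1/2}$,*
$$
\liminf_{n\to\infty}P_{\delta_nh}\bigl(\|T_n\|^2\ge1/\alpha\bigr)\ge1-\bigl(c\|h\|-\alpha^{-1/2}\bigr)^{-2}.
$$

*Proof.* Under central symmetry $\mathsf E\|T_n\|^2=1$, so Markov's inequality gives the level.

Let $\theta=\delta_nh$, $\delta=\|\theta\|$ and $s=h/\|h\|$. By (4), $\delta/t$ is of exact order $\|h\|M^{-1/2}$. Given $Z$, the variable $s^\top T_n$ has variance at most one. By Proposition 1 and Chebyshev's inequality, it suffices to show that
$$
\sum_{j\le M}w(Z_j)\,s^\top u_j\ge c\|h\|\sqrt M\tag{13}
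$$
with probability tending to one.

If $u_j\in H_k$ and a point $x$ is assigned to a zero entry of $H_k$, then exchanging $x$ and $Z_j$ cannot increase (1). Therefore
$$
u_j^\top Z_j\ge u_j^\top x.\tag{14}
$$

The ball of radius $\kappa_n$ around $u_j$ has $Q$-probability at least $c(\log n)^{-d-1}$. By Chernoff's bound, with probability tending to one each of these balls contains more than $M$ points of the symmetrized sample. By (G3), one of them is assigned to a zero entry in the class of $u_j$. Then (14) gives $u_j^\top Z_j\ge1-\kappa_n$. Since $\|Z_j\|\le1+\delta$, it follows that $\max_{j\le M}\|Z_j-u_j\|\to0$ in probability.

By Proposition 2 and (11), $\mathsf E|w(Z_j)|\le4p\le C\delta/t$. Replacing $u_j$ by $Z_j$ in (13) thus changes the sum by $o_P(\sqrt M)$. After this replacement all terms are nonnegative, because $f$ is radially nonincreasing and so $w(x)s^\top x\ge0$.

Consider the caps
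$$
K_j=\{x:\ \|x\|\le1+t,\ u_j^\top x\ge1-t\}.
$$
Points of $K_j$ are at distance less than $3\sqrt t$ from $u_j$, so the $2M$ sets $\pm K_j$ are disjoint for large $n$. Let $\mathcal I$ be the set of $j$ such that $|s^\top u_j|\ge1/2$ and $K_j$ contains exactly one point $x_j$ of the symmetrized sample.

By (G3), $x_j$ is sent to the class of $u_j$. It is not assigned to a zero entry, since (14) would then make $Z_j$ a second point of $K_j$. Hence the points $x_j$, $j\in\mathcal I$, are distinct members of $\{Z_1,\dots,Z_M\}$, and
$$
\sum_{j\le M}w(Z_j)\,s^\top Z_j\ge\frac13\sum_{j\in\mathcal I}|w(x_j)|.\tag{15}
$$

A one-dimensional projection of $P_0$ has density proportional to $(1-y^2)^{a+(d-1)/2}$. Also, $P_{\pm\theta}(K_j)=P_0(u_j^\top X\ge1-t\mp u_j^\top\theta)$. Since $\delta=o(t)$, we obtain $c/n\le Q(K_j)\le C/n$. If $|s^\top u_j|\ge1/2$, we also obtain
$$
\frac1{Q(K_j)}\int_{K_j}|w|\,dQ\ge\frac{|P_\theta(K_j)-P_{-\theta}(K_j)|}{2Q(K_j)}\ge c\,\frac\delta t.\tag{16}
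$$

The symmetrized sample has the same law as if the $X_i$ were drawn from $Q$. The number of its points in $K_j$ is binomial with parameters $n$ and $2Q(K_j)$, so $\mathsf E|\mathcal I|\ge cM$. Resampling one observation changes $|\mathcal I|$ by at most two, and changes it at all with probability at most $CM/n$. The Efron–Stein inequality gives $\operatorname{var}|\mathcal I|\le CM$. Thus $|\mathcal I|\ge cM$ with probability tending to one.

Condition on which of the sets $K_j\cup-K_j$, if any, contains each observation. The points $x_j$, $j\in\mathcal I$, are then independent with laws $Q(\cdot\mid K_j)$. By (16), the last sum in (15) has conditional mean at least $cM\delta/t\ge c\|h\|\sqrt M$. Its variance is at most its mean, which tends to infinity. This proves (13). $\square$

### 4.3 Test with the optimal efficiency

For $a=1$, the score $\ell$ has to be recovered at almost all logarithmic depths above $t_n$. We build the lists from the gradient of a convex function whose Bregman divergence controls the error in $\ell$.

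**Proposition 9.** *Consider the model (3) with $a=1$. There are admissible grids and non-random vectors $J_{n,1},\dots,J_{n,n}$ such that, under $\theta=\delta_nh$,*
$$
T_n=\sum_{j=1}^n\varepsilon_jJ_{n,j}\ \xrightarrow{D}\ \mathsf N_d\bigl(\sqrt{\mathcal E_d}\,h,\ I_d\bigr)\qquad\text{for every }h\in\mathbb R^d.
$$
*In particular, $\|T_n\|^2$ is asymptotically $\chi_d^2$ under every centrally symmetric density, and its noncentrality parameter under these alternatives is $4\|h\|^2/(d+3)$.*

*Proof.* We work under $P_0$ until the last step. Put $\gamma=1/\log n$, $\tau=t_n\gamma^{-3}$ and $\mu(x)=1-\|x\|^2$. Let $G(y)=1/(1-y)$ for $y\le1-\tau$, and continue $G$ by its tangent line for larger $y$. On $\mathbb B^d$ define
$$
\xi(x)=G(\|x\|^2),\qquad\Psi=\xi^2,\qquad\ell_*(x)=2\xi(x)x.
$$
Then $1\le\xi\le2/\tau$, and $\ell_*=\ell$ where $\mu\ge\tau$.

Write $\mathcal D_\Psi(x,z)=\Psi(x)-\Psi(z)-\nabla\Psi(z)^\top(x-z)$, and define $\mathcal D_G\ge0$ in the same way. If $\mu(z)\ge\tau$, direct expansion gives
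$$
\mathcal D_\Psi(x,z)=(\xi(x)-\xi(z))^2+2\xi(z)\,\mathcal D_G(\|x\|^2,\|z\|^2)+2\xi(z)^3\|x-z\|^2.\tag{17}
$$
Since $\ell_*(x)-\ell(z)=2(\xi(x)-\xi(z))x+2\xi(z)(x-z)$, it follows that
$$
\|\ell_*(x)-\ell(z)\|^2\le8\,\mathcal D_\Psi(x,z).\tag{18}
$$

*The grid.* Let $\mu_i=\tau(1+\gamma)^i$. For each $i\ge0$ with $\mu_i\le\gamma^3$, partition $\mathcal S$ into the Voronoi regions $W$ of a maximal $\gamma\sqrt{\mu_i}$-separated set. Form the cells
$$
E=\{x:\ \mu_i\le\mu(x)<\mu_{i+1},\ x/\|x\|\in W\}.
$$
For $x,z\in E$ we have $\|x-z\|\le3\gamma\sqrt{\mu_i}$ and $|\xi(x)-\xi(z)|\le\gamma/\mu_i$. Moreover,
$$
\mathcal D_G(\|x\|^2,\|z\|^2)=\frac{(\mu(x)-\mu(z))^2}{\mu(x)\mu(z)^2}\le\frac{\gamma^2}{\mu_i}.
$$
Using (17) and $nt_n^{(d+3)/2}=1$, we obtain
$$
\mathcal D_\Psi(x,z)\le C\gamma^2\mu_i^{-2},\qquad nP_0(E)\ge cn\gamma^d\mu_i^{(d+3)/2}\ge c\gamma^{-5}.\tag{19}
$$

Attach $E$ to class $k>0$ if $W$ meets $\Omega_k$. For large $n$, such a cell lies within distance $\kappa_n$ of $\Omega_k$. For each attached cell, choose $z_E\in E$ and put $\lfloor2n(1-\gamma)P_0(E)\rfloor$ copies of $\nabla\Psi(z_E)$ into $H_k$. This uses $O(n\gamma^6)$ entries in total, so by (G1) the lists can be completed by copies of $\nabla\Psi(0)=0$.

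Each $g_j$ now corresponds to a non-random point $z_j$, which is either some $z_E$ or zero. Set $J_{n,j}=\mathcal E_d^{-1/2}\delta_n\ell(z_j)$.

*The error in the scores.* There are at most $n$ cells. By (19) and Chernoff's bound, with probability tending to one every attached cell contains between $2n(1-\gamma)P_0(E)$ and $2n(1+\gamma)P_0(E)$ points of the symmetrized sample. Assume that this event and the event in (G3) occur.

Within a class, maximizing $\sum Z_j^\top\nabla\Psi(z_j)$ is equivalent to minimizing $\sum\mathcal D_\Psi(Z_j,z_j)$. We compare the optimum with the following assignment. The copies of $\nabla\Psi(z_E)$ receive points of $E$, and all remaining points of the class go to zero entries, at cost $\mathcal D_\Psi(x,0)\le\Psi(x)$.

At most $C\gamma nP_0(E)$ points of $E$ go to zero entries. By (19), the total cost of the points in $E$ is therefore at most $C\gamma n\int_E\Psi\,dP_0$. Let $\Gamma$ be the union of the attached cells and their reflections. The reflected cells contain no points of the classes $k>0$, by (G3). Hence
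$$
\sum_{j=1}^n\mathcal D_\Psi(Z_j,z_j)\le C\gamma n\int\Psi\,dP_0+\sum_{i=1}^n\Psi(X_i)\mathbb I_{[X_i\notin\Gamma]}.
$$

Here $\int\Psi\,dP_0=O(\log n)$. The complement of $\Gamma$ is covered by the region $\mu<\tau$, the region $\mu>\gamma^3$, and the directions outside $\bigcup_k\Omega_k$. Their contributions to this integral are $O(1)$, $O(\log\log n)$ and, by (G2), $o(\log n)$. Markov's inequality and (18) give
$$
\delta_n^2\sum_{j=1}^n\|\ell_*(Z_j)-\ell(z_j)\|^2\xrightarrow{P}0.\tag{20}
$$

*The limit distribution.* Given $Z$, the signs are independent and fair. Since $\ell_*$ is odd, (20) implies
$$
\sqrt{\mathcal E_d}\,T_n=\delta_n\sum_{i=1}^n\ell_*(X_i)+o_P(1)=\Delta_n(t_n)+o_P(1).
$$
The last equality uses $\int\|\ell_*-\ell_{t_n}\|^2dP_0=O(\log\log n)$.

The vectors $\Delta_n(t_n)$ and $\Delta_n(n^{-1/2})$ are jointly asymptotically normal, with cross-covariance $\mathcal E_dI_d$. Le Cam's third lemma gives the stated limit under $\widetilde P^{\,n}_{h,n^{-1/2}}$. By the proof of Proposition 6, this law differs from $P^n_{\delta_nh}$ by $o(1)$ in total variation. $\square$

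**Remark 3.** The grids in Propositions 8 and 9 satisfy the convergence and symmetry conditions of Hlubinka and Hudecová (2025), and the statistics are linear in the signs. The scores, however, depend on $n$ and are not radial. We do not know whether the usual product grids, or the procedure with random signs, also attain the bounds.

### 4.4 Double exponential distribution

Let $O=[0,\infty)^d$. The double exponential distribution of Hlubinka and Hudecová (2025) has density $\frac12\exp(-\sum_i|x_i|)$ on $O\cup-O$. This density has bounded variation, so no test detects shifts of order $o(1/n)$. A thin layer along a face of $O$ is convex, and the obstruction of Section 3 disappears. The next result covers both shift directions used in their simulations, $(1,\dots,1)^\top$ and $e_1=(1,0,\dots,0)^\top$.

**Proposition 10.** *For this distribution, let $\alpha\in(0,1)$ and let $\omega_n\to\infty$ arbitrarily slowly. There are admissible grids and symmetrized c-o tests of level $\alpha$ whose power tends to one uniformly over all $\theta$ with $|e_1^\top\theta|\ge\omega_n/n$ and $\|\theta\|\le n^{-1/2}$.*

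*Proof.* The support is connected, so Section 4.1 applies. By a diagonal argument, it suffices to treat fixed patterns that approximate $U_d$ arbitrarily well.

Start from a pattern in which no difference of two slopes is parallel to $e_1$. For a small $\zeta>0$, add all the functions $l_k(x)+\zeta(\pm\sum_ix_i-1)$. The slopes remain distinct, stay in the open unit ball and keep the stated property. The new maximum is
$$
\max_kl_k(x)+\zeta\Bigl(\Bigl|\sum_ix_i\Bigr|-1\Bigr)_+.
$$
Delete the functions that are maximal with probability zero. This leaves the maximum unchanged on the support. The result is a pattern whose slope distribution approaches the original one as $\zeta\to0$.

Choose a point $x^0$, with first coordinate zero and all other coordinates larger than one, at which no two of the functions are equal. The function maximal at $x^0$ has the form $l_k(x)+\zeta(\sum_ix_i-1)$. On $-O$ it is below the maximum by at least $\zeta$. By Proposition 7 with a small $\kappa$, with probability tending to one its class receives all points in a fixed neighborhood of $x^0$, and no point within distance $n^{-1/2}$ of $-O$.

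Give this class a positive index, and choose $m$ with $2^{1-m}\le\alpha$. Put $m$ copies of $-e_1$ into its list, and let all other entries of the lists $H_k$, $k>0$, be zero. The corresponding $m$ grid points receive the $m$ points of the class with the smallest first coordinates. Reject $H_0$ if their signs $\varepsilon_j$ are all equal. The size of this test is $2^{1-m}$.

Suppose that $\theta_1=e_1^\top\theta>0$. The original observations in the class lie in $O+\theta$, so their first coordinates are at least $\theta_1$. The number of reflected observations near $x^0$ with first coordinate in $(-\theta_1,\theta_1)$ is binomial. Its mean is at least a fixed multiple of $n\theta_1\ge\omega_n$. With probability tending to one, all $m$ signs therefore equal $-1$. If $\theta_1<0$, the original and reflected observations exchange roles, and all $m$ signs equal $1$. $\square$
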